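# Simplicial Branch-and-Bound Gains Only a Polylogarithmic Factor over a Root Bound, for Norms or Symmetric Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound, on each instance, the gain that branching can bring to simplicial bounds. Consider any tree of hyperplane cuts and radial subdivisions whose $k$ leaves receive simplicial or double-simplicial bounds. For the maximization of a norm over an arbitrary polytope, one convex program solved at the root gives a bound within a factor $O(\log^{3/2}k)$ of that of the tree. For an arbitrary concave function over a centrally symmetric polytope of $\mathbb R^n$, a single simplex reaches the bound of the tree once the polytope is shrunk by a factor $O(\log^{3/2}(kn))$. A factor $\log_2k$ is sometimes necessary, and both results fail for coverings by overlapping simplices. The proofs rest on a new theorem of Kadets type, whose exponent $3/2$ is optimal.

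**Keywords:** Concave Minimization, Simplicial Bound, Size of Branch-and-Bound Trees, Convex Partition.

## 1 Introduction

The problem studied in this paper is

$$(CP)\qquad \min\{f(x)\mid x\in P\},$$

with $f$ concave on $\mathbb R^n$ and $P$ a polytope with nonempty interior. The choice $f=-\|\cdot\|$ gives norm maximization.

Many algorithms for $(CP)$ enclose a part of $P$ in a simplex and evaluate $f$ at the vertices. Examples are the cuts of Tuy [16], the simplicial algorithm of Horst [8] and the conical algorithm of Thoai and Tuy [15] (see Horst and Tuy [9]). Hansen, Jaumard, Meyer and Tuy [7] computed the best such bound for a given cone and strengthened it by using two simplices. They concluded by suggesting better origins for the cones and subdivisions adapted to the new bound. Behind these suggestions lies a general question: with $k$ subproblems, and with all choices made optimally, how much better can the bound be than without branching?

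Lower bounds for general branching rules are usually proved on specially built instances, as Dey, Dubey and Molinaro [5] do for integer programs. The limits on piecewise static policies found by El Housni and Goyal [6] are also worst-case results. The closest result we know that applies to every instance is geometric. Following Bezdek and Bezdek [4] and Kadets [11], Akopyan and Karasev [2] proved that in a hierarchical affine partition of a convex body $B$ into $k$ pieces, some piece contains a translate of $B/k$. For norms, this limits the gain to a factor $O(k)$. The ratio $1/k$ cannot be improved, as parallel slices show.

Our purpose is to replace the factor $k$ by a power of $\log k$. Parallel slices are thin in only one direction, and a few directions can be treated separately at low cost. We prove that if $B$ is centrally symmetric, some piece contains a copy of $B$ reduced by a factor $O(\log^{3/2}k)$, once $O(\log k)$ directions have been projected out (Theorem 1).

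We deduce that a bound computed at the root competes with every tree in two cases: for any concave $f$ when $P$ is centrally symmetric, after shrinking $P$ (Theorem 2), and for any $P$ when $-f$ is a norm (Theorem 3). In the second case, improving the root bound by a factor $G$ takes $\exp(\Omega(G^{2/3}))$ leaves on every instance, for large $G$. Bounds that use the algebraic form of $f$, such as separable or semidefinite relaxations, are not covered.

Section 2 contains the geometric theorem. Section 3 applies it to branch-and-bound algorithms. Section 4 examines the tightness of the results, and Section 5 concludes.

## 2 Subdivision trees and their cells

### 2.1 Definitions and properties

A *subdivision tree* is a finite rooted tree in which every node $v$ other than the root carries an affine function $\ell_v$ on $\mathbb R^n$. The *cell* of the root is $\mathbb R^n$. The cell of $v$ is the part of the cell of its father where $\ell_v\ge\ell_w$ for all siblings $w$ of $v$. These are the hierarchical affine partitions of [2].

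A *constraint* of a leaf $a$ is an ordered pair $i=(v,w)$ of distinct siblings such that $v$ lies on the path from the root to $a$. Let $I_a$ be the set of these pairs and put $h_i=\ell_v-\ell_w$. The cell of $a$ is then
$$C_a=\{x\mid h_i(x)\ge0,\ i\in I_a\}.$$

Let $\mathcal N$ be the set of nodes other than the root. For $t\in\mathbb R^{\mathcal N}$ and $i=(v,w)$, write $\partial_it=t_v-t_w$. By always descending to a son of largest value, we see that

$$\text{for every } t \text{ there is a leaf } a \text{ with } \partial_it\ge0 \text{ for all } i\in I_a. \tag{1}$$

Thus the cells still cover the space when the functions $\ell_v$ are changed arbitrarily. General coverings lack this property.

**Proposition 1** *Suppose that the tree has $k\ge2$ leaves. Let $\mu_{ai}>0$ for every leaf $a$ and every $i\in I_a$, and define $L:\mathbb R^{\mathcal N}\to\mathbb R^k$ by $(Lt)_a=\sum_{i\in I_a}\mu_{ai}\partial_it$.*

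*a) If $Lt=0$, then $\partial_it=0$ for every constraint $i$.*

*b) The range of $L$ is $\{y\mid\omega\cdot y=0\}$ for some vector $\omega$ with positive coordinates.*

**Proof:**

Assume that some $\partial_it$ is nonzero. Among the nodes whose sons do not all have the same value, choose one closest to the root. Go from the root to this node, and then always descend to a son of largest value. At the leaf $a$ so reached, all $\partial_it$ with $i\in I_a$ are nonnegative and one is positive. Hence $(Lt)_a>0$, which proves a).

The kernel of $L$ therefore consists of the vectors that are constant on each family of siblings. Its dimension is the number of internal nodes, namely $|\mathcal N|+1-k$, so the range is a hyperplane of $\mathbb R^k$. Every nonzero vector of this hyperplane has a positive coordinate. Its normal can thus have neither a zero coordinate nor two coordinates of opposite signs. ∎

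We also use the standard Cauchy law, of density $1/(\pi(1+s^2))$. If the $\zeta_z$ are independent with this law, then $\sum_z y_z\zeta_z$ is distributed as $\|y\|_1\zeta_1$, and $\mathbb E|\zeta_1|^{-1/2}=\sqrt2$. The use of such variables to reduce dimension in $\ell_1$ is borrowed from Indyk [10] and Sohler and Woodruff [14].

**Proposition 2** *Let $H$ be a $c\times k$ matrix and let $U$ be a $k\times c$ matrix with entries in $[-1,1]$ and $\det(HU)\ne0$. If $\Gamma$ is a $k\times c$ matrix of independent standard Cauchy variables, then*
$$\mathbb E\,|\det(H\Gamma)|^{-1/2}\le(2e/\sqrt c)^{c/2}\,|\det(HU)|^{-1/2}.$$

**Proof:**

Let $F$ be a nonzero multilinear form in the first $r$ columns of $\Gamma$, and let $\|F\|_1$ be the sum of the absolute values of its coefficients. We show by induction that
$$\mathbb E|F|^{-1/2}\le2^{r/2}\|F\|_1^{-1/2}.$$
This is clear for $r=0$. Otherwise write $F=\sum_z\Gamma_{zr}F_z$ and $p_z=\|F_z\|_1/\|F\|_1$. Integrating over column $r$ and using the convexity of $s\mapsto s^{-1/2}$, we get
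$$\mathbb E|F|^{-1/2}=\sqrt2\ \mathbb E\Big(\sum_z|F_z|\Big)^{-1/2}\le\sqrt2\sum_{z:\,p_z>0}p_z\,\mathbb E|F_z/p_z|^{-1/2}.$$
Since $\|F_z/p_z\|_1=\|F\|_1$, the induction is complete.

For $F=\det(H\Gamma)$ we have $\|F\|_1=c!\,\sigma$, where $\sigma$ is the sum of the absolute values of the $c\times c$ minors of $H$. The Cauchy–Binet formula and Hadamard's inequality give $|\det(HU)|\le c^{c/2}\sigma$. As $c!\ge(c/e)^c$, it follows that $\|F\|_1\ge(\sqrt c/e)^c|\det(HU)|$. ∎

### 2.2 A cell that is wide in all but a few directions

Put
$$c=c(k)=\lceil2\ln(4k)\rceil,\qquad \kappa=\kappa(k)=400\,c^{3/2}.$$
In the next theorem the main case is $M_a=I_a$. The extra freedom is used only for Theorem 2 b).

**Theorem 1** *Let $B=-B$ be a compact convex set of $\mathbb R^n$ with nonempty interior. Consider a subdivision tree with at most $k$ leaves, and for each leaf $a$ a set $M_a\subseteq I_a$ of marked constraints. Then there exist a leaf $a$, a point $x\in B$, an integer $0\le j<c$, vectors $b_1,\dots,b_j\in B$ and linear forms $\varphi_1,\dots,\varphi_j$ with $|\varphi_l|\le1$ on $B$, such that the map*
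$$\Pi\xi=\xi-\sum_{l=1}^j\varphi_l(\xi)\,b_l$$
*has the following properties.*

*a) $\Pi$ is a projection onto $\{\xi\mid\nabla h_i\cdot\xi=0,\ i\in I\}$ for some $I\subseteq M_a$ with $|I|=j$.*

*b) Every point of $x+\kappa^{-1}\Pi B$ belongs to $2B$ and satisfies $h_i\ge0$ for all $i\in M_a$.*

The proof supposes that every cell is narrow in $c$ directions. It then places new affine functions, of only $c$ variables, on the same tree, so that the new cells have too little volume to cover a cube. This contradicts (1).

**Proof:**

We may assume that there are exactly $k\ge2$ leaves. For a set $I$ of $j$ constraints, let
$$V(I)=\max\big\{|\det(\nabla h_i\cdot b_l)_{i\in I,\,l\le j}|\ \big|\ b_1,\dots,b_j\in B\big\},\qquad V(\emptyset)=1.$$
Call a leaf *active* if some point of $B$ satisfies its marked constraints. At least one leaf is active. Fix $\delta>0$. For an active leaf $a$, let $\Omega_a=\{x\in B\mid h_i(x)+\delta>0,\ i\in M_a\}$, and for $x\in\Omega_a$ let
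$$D_j(a,x)=\max_{I\subseteq M_a,\ |I|=j}\ \frac{V(I)}{\prod_{i\in I}(h_i(x)+\delta)},$$
an empty maximum being $0$. We claim that

$$D_c(a,x)\le\kappa^c\quad\text{for some active leaf } a \text{ and some } x\in\Omega_a. \tag{2}$$

In Steps 1 to 4 we assume that (2) is false.

*Step 1 (Multipliers).* Let $a$ be active. Since $D_c>0$, the marked gradients have rank at least $c$. Hence each nonconstant marked $h_i$ belongs to a set $I\subseteq M_a$ of size $c$ with $V(I)>0$. The function $\ln D_c(a,\cdot)$ therefore tends to $+\infty$ when some marked $h_i+\delta$ tends to $0$, and it has a minimizer $x_a$ on $\Omega_a$. Put $\alpha_{ai}=h_i(x_a)+\delta$ for $i\in M_a$.

This function is a maximum of finitely many smooth convex functions. By the optimality condition, there is a probability distribution $\nu_a$ on the sets $I$ attaining $D_c(a,x_a)$ such that the affine function
$$x\mapsto\mathbb E_{I\sim\nu_a}\ \frac1c\sum_{i\in I}\frac{h_i(x)+\delta}{\alpha_{ai}}$$
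is maximized over $B$ at $x_a$, where it equals $1$. Let $\mu^0_{ai}=\nu_a\{I\mid i\in I\}/(c\,\alpha_{ai})$ for $i\in M_a$, and $\mu^0_{ai}=0$ for the other $i\in I_a$. Then $\sum_i\mu^0_{ai}h_i\le1$ on $B$, and

$$V(I)>\kappa^c\prod_{i\in I}\alpha_{ai}\quad\text{for all } I \text{ in the support of }\nu_a. \tag{3}$$

If $a$ is not active, separation gives $\mu^0_{ai}\ge0$ with $\sum_i\mu^0_{ai}h_i<0$ on $B$.

Choose $\mu_{ai}$ slightly larger than $\mu^0_{ai}$, for every leaf $a$ and every $i\in I_a$, so that $g_a=\sum_i\mu_{ai}h_i$ satisfies

$$\max_Bg_a\le2\ \text{ if } a \text{ is active},\qquad \max_Bg_a\le0\ \text{ otherwise}. \tag{4}$$

Let $L$ and $\omega$ be given by Proposition 1, normalized by $\sum_{a\text{ active}}\omega_a=1$. The vector $(g_a(x))_a$ is the image of $(\ell_v(x))_v$ under $L$, so $\sum_a\omega_ag_a$ vanishes identically. Let $r_a=\max_{x\in B}\nabla g_a\cdot x$. Since $\max_Bg_a=g_a(0)+r_a$, (4) gives

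$$\sum_a\omega_ar_a\le2. \tag{5}$$

*Step 2 (Lifting to a cube).* Define $J:\mathbb R^n\to\mathbb R^k$ by $(Jx)_a=\nabla g_a\cdot x/r_a$. If $r_a=0$, then $\nabla g_a=0$ and we set $(Jx)_a=0$. By the symmetry of $B$, we have $JB\subseteq[-1,1]^k$. Define $Y:\mathbb R^k\to\mathbb R^k$ by
$$(Yu)_a=r_au_a-\frac{\sum_{a'}\omega_{a'}r_{a'}u_{a'}}{\sum_{a'}\omega_{a'}}.$$
Then $\omega\cdot Yu=0$, $YJx=(\nabla g_a\cdot x)_a$, and

$$\sum_a\omega_a|(Yu)_a|\le2\sum_a\omega_ar_a|u_a|. \tag{6}$$

By Proposition 1 b), there is a linear map $R:\mathbb R^k\to\mathbb R^{\mathcal N}$ with $LR=Y$. The vectors $RJx$ and $(\nabla\ell_v\cdot x)_v$ have the same image under $L$. By Proposition 1 a), the linear forms $H_i=\partial_iR$ satisfy

$$H_iJx=\nabla h_i\cdot x\quad\text{for all } x \text{ and all constraints } i. \tag{7}$$

Let $H_I$ be the matrix with rows $H_i$, $i\in I$.

*Step 3 (Choice of $c$ directions).* Let $\Gamma$ be as in Proposition 2, and put
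$$\Delta_{aI}=\frac{|\det(H_I\Gamma)|}{\prod_{i\in I}\alpha_{ai}},\qquad X=\sum_{a\text{ active}}\mathbb E_{I\sim\nu_a}\Delta_{aI}^{-1/2},\qquad W=\sum_a\omega_ar_a\sum_{l=1}^c|\Gamma_{al}|.$$
Apply Proposition 2 to $H_I$, taking for the columns of $U$ the images under $J$ of vectors attaining $V(I)$. By (3) and (7), $\mathbb EX\le k\,(2e/(\kappa\sqrt c))^{c/2}$.

The probability that some entry of $\Gamma$ exceeds $\tau=4kc$ in absolute value is at most $2kc/(\pi\tau)<1/6$. Since $4k\le e^{c/2}$, we have $1+\tau^2\le e^{2c}$, and so
$$\mathbb E\big[|\Gamma_{al}|\,;\,|\Gamma_{al}|\le\tau\big]=\pi^{-1}\ln(1+\tau^2)\le2c/3.$$
By (5) and Markov's inequality, the event $W>4c^2$ has probability less than $1/6+1/3$. Applying Markov's inequality to $X$ as well, we can fix $\Gamma$ such that

$$X\le2k\Big(\frac{2e}{\kappa\sqrt c}\Big)^{c/2},\qquad W\le4c^2. \tag{8}$$

*Step 4 (Comparison of volumes).* Let $m_a$ be the maximum of $(Y\Gamma\xi)_a$ over $\xi\in[-1,1]^c$. Applying (6) to each column of $\Gamma$ gives $\sum_a\omega_am_a\le8c^2$. Choose $\eta>0$ so small that
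$$M=\sum_a\omega_am_a+\eta\sum_{a\text{ not active}}\omega_a\le9c^2.$$
Put $y_a=M-m_a$ if $a$ is active, and $y_a=-\eta-m_a$ otherwise. Then $\omega\cdot y=0$, so $y=Lt^0$ for some $t^0$. Let $t(\xi)=t^0+R\Gamma\xi$. On $[-1,1]^c$, the quantity $(Lt(\xi))_a$ is at most $9c^2$ if $a$ is active, and is negative otherwise.

By (1), the sets
$$Z_a=\{\xi\in[-1,1]^c\mid\partial_it(\xi)\ge0,\ i\in I_a\}$$
cover $[-1,1]^c$. If $a$ is not active, $Z_a$ is empty. If $a$ is active and $\xi\in Z_a$, then
$$\mathbb E_{I\sim\nu_a}\sum_{i\in I}\frac{\partial_it(\xi)}{\alpha_{ai}}=c\sum_i\mu^0_{ai}\,\partial_it(\xi)\le c\,(Lt(\xi))_a\le9c^3.$$
So, with probability at least $1/2$ over $I$, the point $\xi$ lies in the simplex
$$S_{aI}=\Big\{\xi\in\mathbb R^c\ \Big|\ \partial_it(\xi)\ge0\ (i\in I),\ \ \sum_{i\in I}\frac{\partial_it(\xi)}{\alpha_{ai}}\le18c^3\Big\}.$$
The volume of this simplex is $(18c^3)^c/(c!\,\Delta_{aI})\le(18ec^2)^c/\Delta_{aI}$. Integrating over $Z_a$, we get
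$$\tfrac12\operatorname{vol}Z_a\le\mathbb E_I\operatorname{vol}(Z_a\cap S_{aI})\le(\operatorname{vol}Z_a)^{1/2}\ \mathbb E_I(\operatorname{vol}S_{aI})^{1/2}.$$
Together with (8) and $4k\le e^{c/2}$, this yields
$$2^{c/2}\le\sum_a(\operatorname{vol}Z_a)^{1/2}\le2(18ec^2)^{c/2}X\le\Big(\frac{36e^3c^{3/2}}{\kappa}\Big)^{c/2}.$$
Since $36e^3<800$, this is impossible. Hence (2) holds.

*Step 5 (The projection).* Take $a$ and $x$ as in (2), and write $D_j=D_j(a,x)$. Let $j\ge0$ be the smallest integer with $D_{j+1}\le\kappa^{j+1}$. Then $j<c$ and $D_j\ge\kappa^j$, so $D_{j+1}\le\kappa D_j$.

Let $I$ attain $D_j$ and let $b_1,\dots,b_j$ attain $V(I)>0$. Let $\varphi_1,\dots,\varphi_j$ be the basis of the span of the $\nabla h_i$, $i\in I$, that is dual to $b_1,\dots,b_j$. Property a) follows. By Cramer's rule and the maximality of $V(I)$, we have $|\varphi_l|\le1$ on $B$; this is Auerbach's classical argument. Consequently $\Pi B\subseteq cB$ and $x+\kappa^{-1}\Pi B\subseteq2B$.

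Let $i\in M_a\setminus I$ and $\xi\in B$. The determinant of the gradients indexed by $I\cup\{i\}$ against $b_1,\dots,b_j,\xi$ is unchanged when $\xi$ is replaced by $\Pi\xi$, and the matrix then becomes block triangular. Therefore
$$|\nabla h_i\cdot\Pi\xi|\le\frac{V(I\cup\{i\})}{V(I)}\le\frac{D_{j+1}}{D_j}\,(h_i(x)+\delta)\le\kappa\,(h_i(x)+\delta).$$
For $i\in I$ the left-hand side is zero. Thus $h_i\ge-\delta$ on $x+\kappa^{-1}\Pi B$ for all $i\in M_a$.

Finally let $\delta\to0$. There are finitely many pairs $(a,I)$, and the vectors $b_l$ can be fixed for each $I$. Along a subsequence, $a$ and $\Pi$ are constant and $x$ converges in $B$. The limit satisfies b). ∎

## 3 Application to branch-and-bound algorithms

### 3.1 Lower bounds and subdivisions

For a nonempty polytope $Q$, let $SLB^*(Q)$ be the supremum of $\min_Sf$ over all $n$-simplices $S\supseteq Q$. This is the best simplicial bound of [7] when the cone and its origin are free as well. Simplices with vertices at infinity add nothing to the supremum, since their base can be tilted and moved slightly.

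An *affine rule* for $Q$ is a finite family of points $v_i\in\mathbb R^n$ and affine functions $\lambda_i$, nonnegative on $Q$, such that
$$\sum_i\lambda_i(x)=1,\qquad\sum_i\lambda_i(x)v_i=x\qquad\text{for all } x\in\mathbb R^n.$$
The *affine lower bound* $ALB(Q)$ is the supremum of $\min_{x\in Q}\sum_i\lambda_i(x)f(v_i)$ over all such rules. It is a bound of linear decision rule type, as in Ben-Tal et al. [3] and Selvi et al. [12], and we claim no novelty for it. Barycentric coordinates form an affine rule and $f$ is concave, so
$$SLB^*(Q)\le ALB(Q)\le\min_Qf.$$
For the same reason, $ALB(Q)$ dominates the bound of [8], which minimizes over $Q$ the affine interpolant of $f$ on an enclosing simplex.

The *pieces* of a subdivision tree are the nonempty sets $Q_a=P\cap C_a$. The usual operations all produce such trees.

- A cut along a hyperplane $h=0$ creates two sons, with functions $h$ and $0$. For a concavity cut, the discarded side is a leaf whose piece lies in a simplex.
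- The radial subdivision of a cone or simplex through a point $u$ creates sons with functions $-\lambda_i/\lambda_i(u)$, for $\lambda_i(u)>0$. Here the $\lambda_i$ are the conical or barycentric coordinates. This includes bisections, $\omega$-subdivisions and the initial partition into $n+1$ cones.
- A double-simplicial bound cuts a piece by one more hyperplane and encloses each part in a simplex.

In particular, suppose that algorithm CBB of [7] reaches the bound $\gamma$ with a partition into $k$ cones. Then there is a tree with at most $2k$ leaves all of whose pieces satisfy $SLB^*(Q_a)\ge\gamma$.

### 3.2 Concave functions over a symmetric polytope

**Theorem 2** *Let $f$ be concave on $\mathbb R^n$ and let $P=-P$. Consider a subdivision tree with at most $k$ leaves.*

*a) If $ALB(Q_a)\ge\gamma$ for every piece, then $ALB\big(P/(6\kappa(k))\big)\ge\gamma$.*

*b) If $SLB^*(Q_a)\ge\gamma$ for every piece, then $SLB^*\big(P/(12\kappa(k(n+2)))\big)\ge\gamma$.*

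**Proof:**

In both cases $f\ge\gamma$ on $P$. Let $B=P/2$ and fix $\gamma'<\gamma$.

a) Apply Theorem 1 with all constraints marked, so that $x+\kappa^{-1}\Pi B\subseteq Q_a$. Choose an affine rule for $Q_a$ with $\sum_i\lambda_if(v_i)\ge\gamma'$ on $Q_a$. For all $y$,
$$y=\frac13\sum_i\lambda_i(x+3\Pi y)\,v_i+\frac13(-x)+\sum_{l=1}^j\sum_{\pm}\Big(\frac1{6\kappa}\pm\frac{\varphi_l(y)}2\Big)(\pm b_l)+\Big(\frac13-\frac j{3\kappa}\Big)\,0.$$
The coefficients are affine in $y$, sum to $1$, and are nonnegative on $B/(3\kappa)=P/(6\kappa)$. On this set $x+3\Pi y\in Q_a$. The points $-x$, $\pm b_l$ and $0$ belong to $P$. This rule therefore gives a bound of at least $\gamma'$.

b) The set $C=\{f\ge\gamma'\}$ is convex and contains $P$. Each piece lies in a simplex contained in $C$. Dilating this simplex slightly, we obtain a simplex $S_a\subseteq C+B$ with $Q_a$ in its interior.

Cut the cell of each piece successively along the $n+1$ facet hyperplanes of $S_a$, continuing each time on the inner side. This gives one inner leaf and $n+1$ leaves whose cells miss $P$. The new tree has at most $k(n+2)$ leaves, and $c$ and $\kappa$ now refer to this number. At an inner leaf, mark only the $n+1$ constraints defining $S_a$. At every other leaf, mark all constraints.

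Apply Theorem 1. Since $x\in P$, the leaf obtained is an inner one. Let $E$ be the range of $\Pi$ and put $\Sigma=(S_a-x)\cap E$. Then
$$\kappa^{-1}\Pi B\subseteq\Sigma\subseteq C+2B\subseteq2C.$$
By Theorem 1 a), the section $x+\Sigma$ is obtained by fixing $j$ barycentric coordinates of $S_a$. Hence $\Sigma$ is the convex hull of at most $n+1-j$ points, and
$$S=\operatorname{conv}\Big(\Sigma\cup\Big\{\frac{2c}\kappa b_1,\dots,\frac{2c}\kappa b_j\Big\}\Big)-\frac1{2\kappa}\sum_lb_l$$
is the convex hull of at most $n+1$ points. The vectors $2cb_l/\kappa$ and $-\sum_lb_l/(2\kappa)$ lie in $P$, so $S\subseteq3C$.

Let $y\in B/(2\kappa)$. The numbers $\theta_l=\frac\kappa{2c}\big(\varphi_l(y)+\frac1{2\kappa}\big)$ lie in $[0,1/(2c)]$, so their sum $\theta$ is at most $1/2$. Thus $\Pi y/(1-\theta)\in\Sigma$, and
$$y=(1-\theta)\frac{\Pi y}{1-\theta}+\sum_l\theta_l\frac{2c}\kappa b_l-\frac1{2\kappa}\sum_lb_l\ \in\ S.$$
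It follows that $S/3$ is a simplex with $P/(12\kappa)\subseteq S/3\subseteq C$.

Letting $\gamma'$ tend to $\gamma$ completes both proofs. ∎

If $P$ is not symmetric, the theorem still applies, after translation, to $P\cap(2z-P)$ for each interior point $z$. For norms, these local statements can be combined into a global one.

### 3.3 Norms over an arbitrary polytope

Let $f=-\|\cdot\|$ for any norm, and write $\beta(Q)=-ALB(Q)$. This is an upper bound on the norm over $Q$. Let $P=\{x\mid s_q(x)\ge0,\ q=1,\dots,m\}$, with the $s_q$ affine and nonconstant.

Since $P$ is bounded and has an interior point, the constant $1$ is a nonnegative combination of the $s_q$. By Farkas' lemma, so is every affine function that is nonnegative on $P$. Put
$$\mathcal W=\Big\{(w_1,\dots,w_m)\in(\mathbb R^n)^m\ \Big|\ \sum_qs_q(x)w_q=x\text{ for all }x\Big\},\qquad\psi(w,x)=\sum_qs_q(x)\|w_q\|.$$

**Proposition 3** *We have $\beta(P)=\inf_{w\in\mathcal W}\max_{x\in P}\psi(w,x)$. This is the value of the convex program*
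$$(RP)\qquad\min\Big\{U\ \Big|\ w\in\mathcal W,\ \ \sum_qt_qs_q\equiv U,\ \ \|w_q\|\le t_q\ \ (q=1,\dots,m)\Big\}.$$

**Proof:**

Given an affine rule for $P$, write $\lambda_i=\sum_q\theta_{iq}s_q$ with $\theta_{iq}\ge0$, and put $w_q=\sum_i\theta_{iq}v_i$. Then $w\in\mathcal W$ and $\psi(w,\cdot)\le\sum_i\lambda_i\|v_i\|$ on $P$.

Conversely, let $w\in\mathcal W$ satisfy $\psi(w,\cdot)\le U$ on $P$. For each $w_q\ne0$, give the weight $s_q\|w_q\|/U$ to the point $Uw_q/\|w_q\|$, and give the remaining weight to $0$. This rule shows that $\beta(P)\le U$.

Finally, $U-\psi(w,\cdot)$ is nonnegative on $P$ exactly when it is a nonnegative combination of the $s_q$. This gives $(RP)$. ∎

The program $(RP)$ has $O(mn)$ variables. For the Euclidean norm it is a second-order cone program.

**Theorem 3** *For every norm, every polytope $P$ with nonempty interior and every subdivision tree with at most $k$ leaves,*
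$$\beta(P)\le5\kappa(k)\,\max_a\beta(Q_a),$$
*the maximum being taken over the pieces. In particular, if $\beta(Q_a)\le\beta(P)/G$ for every piece, then*
$$k\ge\tfrac17\exp\big(G^{2/3}/320\big).$$

**Proof:**

Let $U>\max_a\beta(Q_a)$, so that $\|x\|\le U$ on $P$. Fix an interior point $z$ of $P$ and put
$$B_z=\{\xi\mid|\nabla s_q\cdot\xi|\le s_q(z),\ q=1,\dots,m\}.$$
This set is symmetric, has nonempty interior and satisfies $z+B_z\subseteq P$. For an affine function $g$, let $|g|_z=\max_{\xi\in B_z}\nabla g\cdot\xi$. We first observe that $g$ can be written as

$$g=\sum_q\theta_qs_q\quad\text{with}\quad\sum_q|\theta_q|s_q(z)\le|g(z)|+2|g|_z. \tag{9}$$

Indeed, linear programming duality gives $\nabla g=\sum_q\theta'_q\nabla s_q$ with $\sum_q|\theta'_q|s_q(z)=|g|_z$. The difference $g-\sum_q\theta'_qs_q$ is a constant of absolute value at most $|g(z)|+|g|_z$. Since $1$ is a nonnegative combination of the $s_q$, (9) follows.

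Apply Theorem 1 with the origin moved to $z$, with $B=B_z/2$ and with all constraints marked. In the original coordinates we obtain $x\in z+B$ with $x+\kappa^{-1}\Pi B\subseteq Q_a$. Choose an affine rule for $Q_a$ with $\sum_i\lambda_i\|v_i\|\le U$ on $Q_a$, and put $g_i(y)=\lambda_i(x+\Pi(y-z))$. For all $y$,

$$y=\sum_ig_i(y)\,v_i+\sum_{l=1}^j\varphi_l(y-z)\,b_l+1\cdot(z-x). \tag{10}$$

Each $g_i$ is nonnegative on $z+B_z/(2\kappa)$, so $|g_i|_z\le2\kappa g_i(z)=2\kappa\lambda_i(x)$. Also $|\varphi_l|\le2$ on $B_z$. Every $b\in B$ has $\|b\|\le U/2$, because $z\pm2b\in P$. This applies to the $b_l$ and to $z-x$.

Expand the coefficients in (10) by (9) and collect the terms in each $s_q$. We obtain $w\in\mathcal W$ with
$$\psi(w,z)\le(4\kappa+1)U+2cU+U/2\le5\kappa U.$$

The function $z\mapsto\inf_{w\in\mathcal W}\psi(w,z)$ is concave and nonnegative on $P$. It is at most $5\kappa U$ in the interior, hence on all of $P$. Now $\psi$ is continuous, convex in $w$ and affine in $z$, the set $\mathcal W$ is convex, and $P$ is compact and convex. Under these conditions the minimax theorem (Sion [13]) allows $\inf_w$ and $\max_z$ to be exchanged. Proposition 3 then gives $\beta(P)\le5\kappa U$.

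For the last assertion, $G\le2000c^{3/2}$ and $c\le2\ln(4k)+1$. It remains to note that $2\cdot2000^{2/3}<320$ and $4\sqrt e<7$. ∎

Solving $(RP)$ once therefore bounds from below the size of every tree that reaches a prescribed value with these bounds, whatever the origin, the subdivision rule and the simplices.

## 4 Tightness of the results

We begin with a standard trace estimate.

**Proposition 4** *If $P$ contains a ball of radius $r$ for the norm being maximized, then $\beta(P)\ge nr$.*

**Proof:**

Let $z$ be the center of the ball and let $\|\cdot\|_*$ be the dual norm. Any affine rule for $P$ has $r\|\nabla\lambda_i\|_*\le\lambda_i(z)$. Taking traces in $x=\sum_i\lambda_i(x)v_i$ gives
$$n=\sum_i\nabla\lambda_i\cdot v_i\le r^{-1}\sum_i\lambda_i(z)\|v_i\|.\qquad∎$$

Take the norm $\ell_1$ and let $P$ be its unit ball. The coordinate hyperplanes cut $P$ into $k=2^n$ simplices, each giving the bound $1$, whereas $\beta(P)\ge n=\log_2k$. The factors in Theorems 2 and 3 therefore cannot be replaced by anything smaller than $\log_2k$.

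The next example shows that the tree structure is essential. It uses Hadamard matrices with random signs, as in Ailon and Chazelle [1].

**Proposition 5** *Let $n\ge2$ be a power of two, let $P=[-1,1]^n$ and take the norm $\ell_\infty$. Then $P$ is covered by $n$ simplices whose vertices have norm at most $U=6\sqrt{n\ln(2n)}+3$. As $n\to\infty$, every subdivision tree with $\beta(Q_a)\le U$ for all pieces has $\exp(\Omega((n/\ln n)^{1/3}))$ leaves.*

**Proof:**

The second assertion follows from Proposition 4 and Theorem 3.

Let $H$ be the Sylvester–Hadamard matrix of order $n$. Its entries are $\pm1$, $H^2=nI$, and $H\mathbf 1=(n,0,\dots,0)^T$. Let $D$ be a diagonal matrix of independent random signs and let $T=U/3$. For fixed $x\in P$, Hoeffding's inequality gives
$$\Pr\big(\|HDx\|_\infty>T-1\big)\le1/(2n).$$
There is a grid of $n^n$ points of $P$ that comes within distance $1/n$ of every point of $P$. Since $n^n(2n)^{-n}<1$, we can choose $n$ matrices $D$ so that each grid point satisfies $\|HDx\|_\infty\le T-1$ for one of them. Each $x\in P$ then satisfies $\|HDx\|_\infty\le T$ for one of them.

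The cube $[-T,T]^n$ lies in the simplex with vertices $-T\mathbf 1$ and $-T\mathbf 1+2nTu_i$, where the $u_i$ are the unit vectors. The images of these vertices under $(HD)^{-1}=DH/n$ have norm at most $3T$. ∎

Finally, the exponent of Theorem 1 cannot be lowered. Observe that $\Pi B$ contains $B\cap E$, where $E$ is the range of $\Pi$.

**Proposition 6** *For arbitrarily large $k$, there are a cube $B=-B$ and a subdivision tree with $k$ leaves with the following property. If the cell of a leaf contains $x+\rho(B\cap E)$, with $x\in B$ and $E$ a subspace of codimension less than $c(k)$, then*
$$\rho=O\big((\ln\ln k)^2/(\ln k)^{3/2}\big).$$

**Proof:**

Let $T$ be a large integer, let $N\in[T^4,2T^4]$ be a power of two, and put $\theta=1/(10\sqrt{T\ln N})$. We define a random process of $T$ rounds.

Each round starts with the uniform probability vector $p$ on $\{1,\dots,N\}$. A *step* adds $\theta\chi/N$ to $p$, where $\chi$ is a uniformly chosen nonconstant row of the Sylvester–Hadamard matrix, with a random sign. After $T$ steps, or as soon as $\min_zp_z<1/(2N)$, a *draw* selects a label $z$ with probability $p_z$ and ends the round. We always have $p_z\ge1/(4N)$. By Hoeffding's inequality, a round makes all its $T$ steps with probability at least $1/2$.

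A *state* consists of the labels already drawn and the steps of the current round. The number $k$ of states satisfies $T\le\ln k=O(T\ln T)$. Let $\tau_a$ be the expected number of transitions remaining at state $a$. For the initial state, $\tau_0\ge T^2/2$.

Let $B$ be the cube of all functions $x:\{1,\dots,N\}^T\to[-1,1]$. The root of the tree has one son for each state $a$, with
$$\ell_a(x)=\mathbb E\,[\,x(\text{final labels})\mid a\,]+3\tau_a/\tau_0.$$
On $B$ we have $\ell_0\ge2$, while $\ell_a\le1$ for a terminal state. So the cells of terminal states miss $B$. For any other state $a$, the average of $\ell_a-\ell_{a'}$ over the next state $a'$ is the constant $3/\tau_0$.

Suppose that the cell of $a$ contains $x+\rho(B\cap E)$. Consider only the directions that are functions $y\in[-1,1]^N$ of the label of the current round. On them the linear part of $\ell_a-\ell_{a'}$ is $(p-p')\cdot y$, where $p'$ is the new vector after a step, or the unit vector of the label after a draw. Membership in $E$ means orthogonality to a subspace of $\mathbb R^N$ of dimension less than $c$. Let $F$ be the span of that subspace and $p$. By duality, with distances in $\ell_1$,

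$$\rho\ \mathbb E_{a'}\operatorname{dist}(p-p',F)\le3/\tau_0\le6/T^2. \tag{11}$$

By Auerbach's lemma, $F$ has a basis of at most $c$ vectors $g_l$ with $\|g_l\|_1=1$, in which each $g\in F$ has coordinates bounded by $\|g\|_1$. A point of $F$ nearest to a vector of norm $1$ thus has coordinates bounded by $2$. The set $Z=\{z\mid\sum_l|g_l(z)|\le10c/N\}$ has at least $0.9N$ elements.

For a draw, the distance in (11) is at least $1-20c/N$ when the label lies in $Z$. This happens with probability at least $0.9/4$.

For a step, testing against the restriction of $\chi$ to $Z$ gives
$$\operatorname{dist}(\chi/N,F)\ge0.9-2\sum_l\Big|\sum_{z\in Z}\chi(z)g_l(z)\Big|.$$
By Parseval's identity, the right-hand side has mean at least $0.9-2c\sqrt{20c/N}$.

Since $c^3=o(N)$, in both cases the mean distance in (11) is at least $\theta/2$ for large $T$. Hence $\rho=O(T^{-3/2}\sqrt{\ln T})$, which gives the result. ∎

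## 5 Conclusions

For norms over arbitrary polytopes, a tree with $k$ leaves and simplicial, double-simplicial or affine bounds improves on one convex program by at most a factor $O(\log^{3/2}k)$. For concave functions over symmetric polytopes, a corresponding statement holds with the gain measured by a homothety of the feasible set. These limits hold on each instance and for every origin and subdivision tree. The constants are large, so the results describe growth rates and do not conflict with the savings observed in [7] in dimension 7.

Three questions remain open. The largest possible gain in Theorem 3 lies between $\log_2k$ and $O(\log^{3/2}k)$, and Proposition 6 shows that improving $\kappa$ in Theorem 1 cannot lower the exponent. Our proof does not apply to convex partitions that do not come from a subdivision tree. Finally, Proposition 5 shows that overlapping simplices can be exponentially more economical than any tree, and it would be useful to have algorithms that find such coverings.
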